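\documentclass{elsarticle}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\DeclareMathOperator{\B}{B}
\DeclareMathOperator{\PH}{PH}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dH}{d_{H}}
\newcommand{\Rd}{R_{\mathrm{diag}}}
\newcommand{\Ru}{R_{\mathrm{unp}}}
\newcommand{\Rb}{R_{\mathrm{bar}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{example}[theorem]{Example}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{Topological Quality of Random Subsets:\\ A Converse to Stability and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The persistence matching diagram measures how well a subset $X$ represents a finite metric space $Z$. For arbitrary subsets, it can leave the Hausdorff distance between $X$ and $Z$ undetermined by a factor linear in $n=\#Z$. We find how far this can be improved when $X$ keeps each point independently with probability $p=1-q$. In every finite metric space, the $0$-dimensional diagram determines the Hausdorff distance up to a factor $\log_{1/q}(2/\alpha)+3$, with failure probability at most $\alpha$. If $q^n<\alpha$, no function of the diagram guarantees a factor below $\log_{1/q}(1/(3\alpha))-1$. We then construct tree metrics showing that the pairing of intervals is what makes the factor independent of $n$. For fixed $p$ and $\alpha<1/2$ and large $n$, the best guarantee is $(1+o(1))\log_{1/q}n$ if one knows the two barcodes and which intervals are unmatched, and it is at least $n/\ln^3 n$ if one knows only the two barcodes.
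\end{abstract}
\end{frontmatter}

\section{Introduction}

The training set of a machine learning model is usually a random part of a larger dataset. Such a choice can miss a cluster or break one into pieces, and it is useful to detect this before training. Torras-Casas, Paluzo-Hidalgo and Gonzalez-Diaz~\cite{source} proposed a topological tool for this purpose. Given finite metric spaces $X\subseteq Z$, the block function of~\cite{matchings} pairs each interval $[0,a)$ of the $0$-dimensional barcode of $X$ with an interval $[0,b)$ of the barcode of $Z$. The \emph{persistence matching diagram} $D(X,Z)$ has a point $(a,b)$ for each such pair, and a point $(\infty,b)$ for each interval of $Z$ left unmatched.

In~\cite{source}, a subset is judged to be good when the finite points lie near the diagonal and the unmatched intervals are short. Let $\sigma$ be the largest difference $a-b$ over the finite points, and let $\eta$ be the largest unmatched length. Both are controlled by the Hausdorff distance:
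\begin{equation}\label{eq:stability}
\lambda:=\max\{\eta,\sigma/2\}\leq \dH(X,Z).
\end{equation}
The bound on $\eta$ is in~\cite{source}, and the bound on $\sigma$ is a case of the stability theorem of~\cite{stability}. In the opposite direction, \cite[Propositions 3.5 and 3.6]{source} bound $\dH(X,Z)$ by sums of unmatched lengths. These sums can exceed $\dH(X,Z)$ by a factor $\#Z-\#X$, and for arbitrary subsets no function of the diagram avoids such a loss (Example~\ref{ex:hair}). However, the subsets in the experiments of~\cite{source} are random, and a random subset is unlikely to be the worst one.

In this paper, $Z$ is an arbitrary metric space with $n$ points, and $X$ keeps each point independently with probability $p=1-q$. We prove that~\eqref{eq:stability} then has a converse: for every integer $t\geq1$,
\begin{equation}\label{eq:converse}
\PP\big(X\neq\emptyset\ \text{ and }\ \dH(X,Z)>(t+2)\lambda\big)\leq 2q^t .
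\end{equation}
The bound does not depend on the size, dimension or density of $Z$. For instance, when $p=0.8$, the estimate $\lambda\leq \dH(X,Z)\leq6\lambda$ fails with probability at most $0.0032$. It follows that, for random subsets, the bottleneck distances in all higher dimensions are controlled by the $0$-dimensional diagram.

We then prove lower bounds showing that this is essentially the limit of the method, and that it cannot be reached without the pairing. Table~\ref{tab:main} summarizes them. The last row gives a quantitative form to the motivation of~\cite{source}, that comparing two barcodes can be misleading. The middle row covers every function of the Bauer--Lesnick induced matching~\cite{BL}, since that matching depends only on the barcodes of the source, target and image.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Information & Lower bound & Upper bound\\
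\midrule
Matching diagram & $\log_{1/q}\frac{1}{3\alpha}-1$ & $\log_{1/q}\frac{2}{\alpha}+3$\\[3pt]
Barcodes, unmatched intervals & $\log_{1/q}n-O(\ln\ln n)$ & $\log_{1/q}n+O(1)$\\[3pt]
Barcodes only & $n/\ln^3n$ & not studied\\
\bottomrule
\end{tabular}
\caption{The best factor within which $\dH(X,Z)$ can be estimated, with failure probability at most $\alpha$ on every $n$-point metric space. Here $p\in(0,1)$ and $\alpha\in(0,1/2)$ are fixed and $n$ is large.}
\label{tab:main}
\end{table}

Regarding earlier work on random samples, the Hausdorff distance is usually bounded through the mass of small balls; see~\cite{subsampling,RS}. For finite point clouds, Conti, Mosig Garc\'ia and Quercioli~\cite{flood} determine its tail probability at a given radius up to a factor $n$, in terms of the least mass of a ball. In regular Euclidean domains, the asymptotics of the coverage and connectivity thresholds are known; see, for example, \cite{Penrose,PY}. In general metric spaces, leave-one-out statistics estimate the mass left uncovered at a fixed radius~\cite{Maurer,CDH}. Inequality~\eqref{eq:converse} instead compares two random quantities of the same sample and concerns its worst covered point. Regarding converses to stability, Solomon, Wagner and Bendich~\cite{SWB} recover a metric from the diagrams of many labelled subsets, whereas we use one diagram of one subset.

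Our upper bounds use double counting, as in the sampling lemma of G\"artner and Welzl~\cite{GW}, and a packing of subcubes, as in Tuza's set-pair inequality~\cite{Tuza}. The new ingredient is a geometric bound on the multiplicity of the count (Proposition~\ref{prop:three}). The lower bounds follow Le Cam's method of two mixtures (see~\cite{Tsybakov}), applied to a construction that hides prescribed changes of a barcode in sampling noise.

Section~\ref{sec:background} recalls matching diagrams and sets up the estimation problem. Section~\ref{sec:upper} proves~\eqref{eq:converse}, together with a version for subsets of fixed size. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:future} lists the questions that remain. Two routine proofs are given in~\ref{sec:proofs}.

\section{Matching diagrams of random subsets}\label{sec:background}

\subsection{Background}

Let $(Z,d)$ be a finite metric space and let $X\subseteq Z$ be nonempty. For subsets $A,A'$, we write $d(A,A')$ for the least distance between their points. Thus $\dH(X,Z)=\max_{z\in Z}d(z,X)$.

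The graph $\VR_r(A)$ has vertex set $A$ and joins points at distance at most $r$. Taking $0$-dimensional homology over $\mathbb{Z}_2$ gives persistence modules $V=\PH_0(X)$ and $U=\PH_0(Z)$, with $V_0\subseteq U_0$. Their barcodes $\B(V)$ and $\B(U)$ are multisets of intervals $[0,a)$, from which we omit the infinite interval. The number of intervals of $\B(V)$ longer than $r$ is the number of components of $\VR_r(X)$ minus one, and likewise for $U$.

Put $\ker_a^+(V)=\ker(V_0\to V_a)$ and $\ker_a^-(V)=\bigcup_{r<a}\ker_r^+(V)$, and similarly for $U$. Following~\cite{source}, the multiplicity of a finite point $(a,b)$ in $D=D(X,Z)$ is
\begin{equation}\label{eq:block}
\mathcal{M}(a,b)=\dim\frac{\ker_a^+(V)\cap\ker_b^+(U)}{\ker_a^-(V)\cap\ker_b^+(U)+\ker_a^+(V)\cap\ker_b^-(U)}\,.
\end{equation}
The multiplicity of $(\infty,b)$ is that of $[0,b)$ in $\B(U)$ minus $\sum_a\mathcal{M}(a,b)$. We write $D_O$ for the finite points and $D_\infty$ for the others.

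\subsection{Two numbers read from the diagram}

With the convention $\max\emptyset=0$, define
\[
\sigma(X)=\max_{(a,b)\in D_O}(a-b),\qquad \eta(X)=\max_{(\infty,b)\in D_\infty}b,
\]
and $\lambda(X)=\max\{\eta(X),\sigma(X)/2\}$. The number $\eta$ is called $\eta_f$ in~\cite{source}.

For $x,y\in A\subseteq Z$, let $u^A(x,y)$ be the least $r$ such that $x$ and $y$ are connected in $\VR_r(A)$. This is the single-linkage distance. The next statement rephrases facts from~\cite{source,stability}. For completeness, we prove it in~\ref{sec:proofs}.

\begin{proposition}\label{prop:dictionary}
We have $\lambda(X)\leq\dH(X,Z)$, and
\[
\eta(X)=\max_{z\in Z}\min_{x\in X}u^Z(z,x),\qquad
\sigma(X)=\max_{x,y\in X}\big(u^X(x,y)-u^Z(x,y)\big).
\]
\end{proposition}

In particular, every component of $\VR_{\eta(X)}(Z)$ meets $X$. Also, two points of $X$ that are connected in $\VR_r(Z)$ are connected in $\VR_{r+\sigma(X)}(X)$.

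\begin{example}\label{ex:hair}
Let $1\leq t<n$, and let $Z'$ consist of $n$ points at mutual distance $1$. Fix $G\subset Z'$ with $n-t$ points. Let $Z''=G\cup\{w_1,\dots,w_t\}$, where $d(w_i,w_j)=|i-j|$ and $d(w_i,x)=i$ for $x\in G$. For a nonempty $X\subseteq G$, all intervals of all three spaces have length $1$, so $D(X,Z')=D(X,Z'')$. However, $\dH(X,Z')=1$ and $\dH(X,Z'')=t$. Notice also that on $Z'$ both upper bounds of~\cite{source} equal $\#Z'-\#X$ for every nonempty proper subset, so choosing $X$ at random does not improve them.
\end{example}

\subsection{The estimation problem}

Fix $p\in(0,1)$ and put $q=1-p$. A \emph{$p$-random subset} contains each point of $Z$ independently with probability $p$. The diagram is undefined for the empty set. Therefore, all events involving it are understood to include the condition $X\neq\emptyset$, and all counts involving it are zero when $X=\emptyset$.

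\begin{definition}
Let $I(X,Z)$ be an invariant of the pair and let $\alpha\in(0,1)$. Its \emph{estimation ratio} $R_I(n,p,\alpha)$ is the infimum of the numbers $R\geq1$ for which some real function $\Phi$ satisfies
\[
\PP\Big(\dH(X,Z)\notin\big[\Phi(I(X,Z)),\;R\,\Phi(I(X,Z))\big]\Big)\leq\alpha
\]
for every $n$-point metric space $Z$, where $X$ is $p$-random. The function $\Phi$ may depend on $n$, $p$, $\alpha$ and $R$.
\end{definition}

We write $\Rd$, $\Ru$ and $\Rb$ for the estimation ratios of
\[
D(X,Z),\qquad \big(\B(V),\B(U),D_\infty\big)\qquad\text{and}\qquad\big(\B(V),\B(U)\big),
\]
respectively. We call the second invariant the \emph{unpaired diagram}. It gives the multiset of first coordinates of $D_O$ and the multiset of second coordinates, the latter being the barcode of the image of $V\to U$. It forgets only how these coordinates are paired.

\section{A converse to stability}\label{sec:upper}

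Suppose that $X$ has a good diagram but is far from some point of $Z$. Then there are many ways to spoil the diagram by adding remote points to $X$. We show that the spoiled set almost determines $X$, which forces such subsets $X$ to be rare.

\subsection{Spurs}

\begin{definition}
A \emph{spur} of a nonempty $X\subseteq Z$ is a nonempty set $S\subseteq Z\setminus X$ such that:
\begin{itemize}
\item[(S1)] $S$ lies in one component of $\VR_{\eta(X)}(Z)$;
\item[(S2)] $d(S,X)>\sigma(X)+\eta(X)$;
\item[(S3)] $d(v,w)<\max\{d(v,X),d(w,X)\}$ for all $v,w\in S$.
\end{itemize}
\end{definition}

Every nonempty subset of a spur is a spur. A singleton $\{z\}$ is a spur exactly when $d(z,X)>\sigma(X)+\eta(X)$.

\begin{proposition}\label{prop:spur}
Let $t\geq1$ be an integer. If $\dH(X,Z)>\sigma(X)+t\eta(X)$, then $X$ has a spur $W$ with $t$ points such that $d(W,X)\geq\dH(X,Z)-(t-1)\eta(X)$.
\end{proposition}

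\begin{proof}
Take a point $w_0$ farthest from $X$. By Proposition~\ref{prop:dictionary}, there is a path $w_0,w_1,\dots$ in $\VR_\eta(Z)$, with distinct vertices, that ends in $X$. Along it,
\[
d(w_i,X)\geq\dH(X,Z)-i\eta>\sigma+(t-i)\eta .
\]
Hence the path has more than $t$ vertices, and $W=\{w_0,\dots,w_{t-1}\}$ satisfies (S1), (S2) and the stated bound. For $i\leq j<t$, we have $d(w_i,w_j)\leq(j-i)\eta<d(w_i,X)$, which gives (S3).
\qed
\end{proof}

The following is the key step. Two sets are \emph{incomparable} if neither contains the other.

\begin{proposition}\label{prop:three}
No set $Y\subseteq Z$ has three decompositions $Y=X_i\sqcup S_i$, $i=1,2,3$, in which $S_i$ is a spur of $X_i$ and $S_1,S_2,S_3$ are pairwise incomparable.
\end{proposition}

\begin{proof}
Suppose otherwise. Write $\sigma_i=\sigma(X_i)$ and $\eta_i=\eta(X_i)$, and choose the indices so that $\sigma_1\leq\sigma_2\leq\sigma_3$. Let $C_i$ be the component of $\VR_{\eta_i}(Z)$ containing $S_i$, and recall that $X_i\cap C_i\neq\emptyset$. First, we claim that
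\begin{equation}\label{eq:claim}
X_i\cap C_j\neq\emptyset\quad\text{and}\quad X_i\cap X_j\cap C_j=\emptyset\qquad\text{for } i<j.
\end{equation}
Choose $y\in S_j\setminus S_i$. Then $y\in X_i\cap C_j$, which is the first assertion. Now suppose that $x\in X_i\cap X_j\cap C_j$. Since $u^Z(x,y)\leq\eta_j$, there is a path from $y$ to $x$ in $X_i$ whose steps have length at most $\eta_j+\sigma_i\leq\eta_j+\sigma_j$. This path lies in $Y=X_j\sqcup S_j$, starts in $S_j$ and ends in $X_j$. One of its steps therefore contradicts (S2) for $S_j$. This proves~\eqref{eq:claim}.

By~\eqref{eq:claim}, the nonempty set $X_3\cap C_3$ lies in $Y\setminus X_2=S_2\subseteq C_2$. Thus $C_2$ and $C_3$ intersect. They are components in the same filtration, so one contains the other. Let $C$ be the smaller one. We have just seen that $X_3$ meets $C$. Each of $X_1$ and $X_2$ meets both $C_2$ and $C_3$, so it meets $C$ too. Using~\eqref{eq:claim} again, the three sets $X_i\cap C$ are nonempty and pairwise disjoint.

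Finally, take $v,w\in Y\cap C$ at maximum distance. Some $X_i$ contains neither of them, so $v,w\in S_i$. Since $X_i$ has a point in $Y\cap C$, both $d(v,X_i)$ and $d(w,X_i)$ are at most $d(v,w)$. This contradicts (S3).
\qed
\end{proof}

\subsection{Hausdorff distance bounds for random subsets}

\begin{theorem}\label{thm:converse}
Let $X$ be a $p$-random subset of a finite metric space $Z$. For every integer $t\geq1$,
\[
\PP\big(\dH(X,Z)>(t+2)\lambda(X)\big)\leq2q^t .
\]
\end{theorem}

\begin{proof}
Call a nonempty set $X$ \emph{bad} if $\dH(X,Z)>(t+2)\lambda(X)$. Since $(t+2)\lambda\geq\sigma+t\eta$, we can fix for each bad $X$ a spur $W_X$ as in Proposition~\ref{prop:spur}. Put
\[
Q_X=\{Y\mid X\subseteq Y\subseteq X\cup W_X\}.
\]

First, we show that $X$ is the only bad member of $Q_X$. Let $Y\in Q_X$ contain a point $w\in W_X$, and choose $x\in X$ with $u^Z(w,x)\leq\eta(X)$. Every path from $w$ to $x$ in $Y$ has a step of length at least $d(W_X,X)$. As $\eta(X)<\dH(X,Z)/(t+2)$, we obtain
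\[
\sigma(Y)\geq d(W_X,X)-\eta(X)\geq\dH(X,Z)-t\eta(X)>\frac{2\,\dH(X,Z)}{t+2}\,.
\]
Hence $(t+2)\lambda(Y)>\dH(X,Z)\geq\dH(Y,Z)$, and $Y$ is not bad.

Next, suppose that $Y\in Q_X\cap Q_{X'}$ for distinct bad sets $X$ and $X'$. If $X\subset X'$, then $X'\subseteq Y$ gives $X'\in Q_X$, which we have excluded. By symmetry, $Y\setminus X$ and $Y\setminus X'$ are incomparable. In particular they are nonempty, so they are spurs of $X$ and $X'$. By Proposition~\ref{prop:three}, each $Y$ belongs to at most two of the families $Q_X$.

Let $\mu$ be the law of a $p$-random subset. Then $\mu(Q_X)=q^{-t}\mu(X)$, and so
\[
q^{-t}\sum_{X\text{ bad}}\mu(X)=\sum_{X\text{ bad}}\mu(Q_X)\leq2.
\]
\qed
\end{proof}

The next result shows that only $\eta$ needs a large coefficient. It also applies to subsets of prescribed size, as used in~\cite{source}.

\begin{theorem}\label{thm:additive}
Let $Z$ be a metric space with $n$ points. Let $X$ be either a $p$-random subset, or a uniformly random subset of size $\ell$, where $0<\ell<n$ and $p=\ell/n$. Then:
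\begin{itemize}
\item[(a)] $\EE\,\#\{z\in Z\mid d(z,X)>\sigma(X)+\eta(X)\}\leq 2q/p$;
\item[(b)] $\PP\big(\dH(X,Z)>\sigma(X)+t\eta(X)\big)\leq3(1+4\sqrt{pt})\,q^t$ for all integers $t\geq1$.
\end{itemize}
\end{theorem}

\begin{proof}
For $k\geq1$, let $s_k(X)$ count the $k$-point spurs of $X$. Let $r_k(Y)$ count the $k$-point sets $S\subsetneq Y$ that are spurs of $Y\setminus S$. Distinct sets of equal size are incomparable, so $r_k\leq2$ by Proposition~\ref{prop:three}. Substituting $Y=X\cup S$ gives, for $p$-random $X$ and $Y$,
\begin{equation}\label{eq:count}
\EE\,s_k(X)=(q/p)^k\,\EE\,r_k(Y)\leq2(q/p)^k .
\end{equation}
For subsets of size $\ell$, the same substitution gives $\EE\,s_k(X)\leq2\binom{n}{\ell+k}/\binom{n}{\ell}\leq2(q/p)^k$. The case $k=1$ is (a).

Let $P$ be the probability in (b). On that event, $s_k(X)\geq\binom tk$ by Proposition~\ref{prop:spur}. Therefore
\[
P\cdot\binom tk p^kq^{t-k}\leq2q^t\qquad\text{for }0\leq k\leq t,
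\]
the case $k=0$ being trivial. By Chebyshev's inequality, $\Bin(t,p)$ gives mass at least $3/4$ to the integers within $2\sqrt{pt}$ of $pt$. There are at most $1+4\sqrt{pt}$ of them, and choosing the most likely one as $k$ proves (b).
\qed
\end{proof}

Thus, for a random training set with $80\%$ of the data, on average at most half a test point lies farther than $\sigma+\eta$ from it, whatever the size of the dataset. For $p$-random subsets, the bound in (a) is the best possible for every $p$, as we now show.

\begin{example}
Let $Z$ have $m=\lfloor q^{-2k}/\sqrt k\rfloor$ blocks, each made of $k\geq2$ disjoint pairs of points. Points in different blocks are at distance $2$. Inside a block all distances are $1$, except that the two points of a pair $e$ are at distance $1+\varepsilon_e$. The numbers $\varepsilon_e\in(0,1)$ are all distinct. This is a metric, since all nonzero distances lie in $[1,2]$.

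Call a pair $e$ \emph{alone} in a subset if it is the whole intersection of that subset with its block. If $X\neq Z$ meets every block, then $\eta(X)=1$, and $\sigma(X)$ is the largest $\varepsilon_e$ over the pairs alone in $X$, or $0$ if there are none.

Let $Y$ be $p$-random and let $k\to\infty$. The probability that $Y$ misses a block is at most $1/\sqrt k$. The number of pairs alone in $Y$ is binomial with mean $mkp^2q^{2k-2}\to\infty$. So, with probability tending to $1$, the set $Y$ meets every block and has a pair that is alone. Take such a pair $e$ with the largest $\varepsilon_e$. For either $y\in e$, the set $X=Y\setminus\{y\}$ satisfies $d(y,X)=1+\varepsilon_e>\eta(X)+\sigma(X)$. Hence $\EE\,r_1(Y)\to2$, and by~\eqref{eq:count} the expectation in (a) tends to $2q/p$.
\end{example}

\subsection{Higher-dimensional features}

The authors of~\cite{source} suggest turning to higher dimensions when dimension $0$ is not decisive. For random subsets, Theorem~\ref{thm:converse} limits the size of the discrepancy that can be found in this way. For full Vietoris--Rips complexes, the bottleneck distance satisfies $d_B(\PH_k(X),\PH_k(Z))\leq2\dH(X,Z)$ for all $k$~\cite{CdSO}. Hence, for a $p$-random subset,
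\[
\PP\Big(\max_k d_B\big(\PH_k(X),\PH_k(Z)\big)>2(t+2)\lambda(X)\Big)\leq2q^t .
\]
The linear growth of the factor in $t$ is necessary.

\begin{example}
Let $t\geq2$. Let $Z$ be the $n$-point graph metric of a cycle of length $3t$ and a complete graph sharing one vertex. With probability $q^{3t}-q^n$, the subset $X$ is nonempty and avoids the cycle. Then $\lambda(X)=1$ and $\PH_1(X)=0$.

For $1\leq r<t$, collapse the complete graph to the shared vertex, and send each edge of $\VR_r(Z)$ to a shortest arc of the cycle. The boundary of a triangle goes to a closed walk of length less than $3t$, which is null-homologous. So the class of the cycle survives on $[1,t)$, and $d_B(\PH_1(X),\PH_1(Z))\geq(t-1)/2$.
\end{example}

\section{Lower bounds for estimating the Hausdorff distance}\label{sec:lower}

\subsection{The three estimation ratios}

First, no function of the diagram does much better than $\lambda$.

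\begin{theorem}\label{thm:diag}
For all $p,\alpha\in(0,1)$ and all $n$ with $q^n<\alpha$,
\[
\log_{1/q}\frac1{3\alpha}-1\leq\Rd(n,p,\alpha)\leq\log_{1/q}\frac2\alpha+3 .
\]
The upper bound holds for every $n$.
\end{theorem}

\begin{proof}
For the upper bound, take $\Phi=\lambda$ and apply Theorem~\ref{thm:converse} with $t=\lceil\log_{1/q}(2/\alpha)\rceil$.

For the lower bound, let $t=\lfloor\log_{1/q}(1/(3\alpha))\rfloor$. We may assume $t\geq2$, and $q^t\geq3\alpha>q^n$ gives $t<n$. Let $R<t$. In Example~\ref{ex:hair}, for each nonempty $X\subseteq G$, the interval $[\Phi,R\Phi]$ is the same for $Z'$ and $Z''$, and it cannot contain both $1$ and $t$. The two failure probabilities therefore add up to at least $q^t-q^n>2\alpha$. Hence $\Rd\geq t$.
\qed
\end{proof}

Without the pairing, the ratio grows with $n$.

\begin{theorem}\label{thm:unpaired}
Fix $p\in(0,1)$ and $\alpha\in(0,1/2)$. For all sufficiently large $n$,
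\[
\Big\lfloor\log_{1/q}\frac{n}{\ln^5n}\Big\rfloor\leq\Ru(n,p,\alpha)\leq\Big\lceil\log_{1/q}\frac n\alpha\Big\rceil .
\]
\end{theorem}

\begin{theorem}\label{thm:barcodes}
Fix $p\in(0,1)$ and $\alpha\in(0,1/2)$. For all sufficiently large $n$, we have $\Rb(n,p,\alpha)\geq n/\ln^3n$.
\end{theorem}

Example~\ref{ex:hair} cannot prove these lower bounds, because it relies on an event of probability less than $q^t$. We need two spaces whose \emph{typical} subsets have the same barcodes but very different Hausdorff distances. In the rest of the section, $p$ is fixed and $n\to\infty$.

\subsection{Bouquets and their barcodes}

Fix integers $t\geq2$ and $K\geq1$, and put $h=\lceil2\log_{1/q}n\rceil$. We build a metric tree by gluing \emph{branches} at a root $o$, and we let $Z$ consist of marked points on the branches. The \emph{depth} of a point is its distance to $o$. So, the distance between points on different branches is the sum of their depths. We use five kinds of branches.
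\begin{itemize}
\item A \emph{core point} is a single point at depth $1/2$.
\item An \emph{outlier} is a single point at depth $t-1/2$.
\item A \emph{hair} is a segment with points at depths $1/2,3/2,\dots,t-1/2$.
\item An \emph{inactive switch of level $j$} is a segment of length $j-1$ with $h+1$ edges of length $1/2$ attached to its end. Its points are the $h+1$ leaves, at depth $j-1/2$.
\item An \emph{active switch of level $j$} is a segment of length $j$ with $h$ edges of length $1/2$ attached to its end. Its points are the $h$ leaves, at depth $j+1/2$, and a \emph{key} on the segment, at depth $j-1/2$.
\end{itemize}
Both kinds of switch consist of $h+1$ points at mutual distance $1$, and both merge with the core points at scale $j$. They differ after sampling: an active switch that loses its key merges at scale $j+1$.

A \emph{bouquet} is an $n$-point space of this form with at least one core point and exactly $K$ switches of each level $1,\dots,t-1$. Its other branches may be hairs, outliers and inactive switches of level $t$. A subset $X$ is \emph{regular} if it contains a core point and a leaf of every switch. For any $X\subseteq Z$ and $1\leq j<t$, put
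\begin{equation}\label{eq:N}
N_j(X)=K(t-1-j)+y_j(X)+g_j(X)+e(X),
\end{equation}
where:
\begin{itemize}
\item $y_j(X)$ is the number of keys of level $j$ that are not in $X$;
\item $g_j(X)$ is the total number, over all hairs $L$, of components of $\VR_j(X\cap L)$ that have no point of depth less than $j$;
\item $e(X)$ is the number of outliers in $X$ plus the number of switches of level $t$.
\end{itemize}
We write $N(X)=(N_1(X),\dots,N_{t-1}(X))$.

\begin{proposition}\label{prop:bouquet}
If $X$ is regular, then $N_j(X)$ is the number of intervals of $\B(V)$ longer than $j$, and $\B(V)$ is determined by $\#X$ and $N(X)$. If moreover $Z$ has no outliers, then $D_\infty$ consists of $n-\#X$ copies of $(\infty,1)$.
\end{proposition}

\begin{proof}
In $\VR_j(X)$, all points of depth less than $j$ lie in the component of the core points. A point of depth greater than $j$ has no neighbour on another branch. Thus the other components can be counted branch by branch.

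A switch of level $i$ contributes one component if $i>j$ and none if $i<j$. If $i=j$, it contributes one exactly when it is active and its key is missing. The hairs contribute $g_j(X)$, and each outlier in $X$ contributes one. The total is~\eqref{eq:N}. All distances are integers, $\VR_t(X)$ is connected and there are $\#X-1$ intervals, so these counts determine $\B(V)$.

If there are no outliers, then $X$ meets every component of $\VR_1(Z)$. Hence $\eta(X)\leq1$, and all $n-\#X$ unmatched intervals have length $1$.
\qed
\end{proof}

Since $Z$ is a regular subset of itself, this also describes $\B(U)$. In particular, $\B(U)$ does not depend on which switches are active, nor on the number of hairs.

\subsection{Hiding a shift of the barcode}

By choosing the number of active switches at random, we can shift each $N_j$ by a prescribed amount. Given an integer $s\geq1$, set
\[
K=\lceil2(s+8\ln n)/q\rceil .
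\]
Consider $K$ independent trials with success probability $q$. For $1\leq i\leq s$, let $\nu_i$ be the law of the number of trials that remain after the $i$-th success, taken to be $0$ if there are fewer than $i$ successes. Let $\nu_0$ be the point mass at $K$.

Suppose that the number of active switches of level $j$ has law $\nu_i$, and that $X$ is then drawn as a $p$-random subset. Each key is missing with probability $q$. Given their number, the trials after the $i$-th success are also independent with success probability $q$. Therefore
\begin{equation}\label{eq:shift}
y_j(X)\ \text{ has the law of }\ (\xi_j-i)_+,\qquad\xi_j\sim\Bin(K,q),
\end{equation}
where $x_+=\max\{x,0\}$. By Chernoff's bound, $\PP(\xi_j<s)\leq \exp(-Kq/8)\leq n^{-2}$. So, for $t\leq n$,
\begin{equation}\label{eq:large}
\PP(\xi_j\geq s\text{ for all }1\leq j<t)\geq1-1/n .
\end{equation}

It remains to take care of $\#X$, whose fluctuations are dominated by the core points. The next statement is proved in~\ref{sec:proofs}.

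\begin{proposition}\label{prop:coupling}
Let $Z^0$ and $Z^1$ be random bouquets with the same parameters $n,t,K$, each having at most $n_0=o(n)$ points that are not core points. Given $Z^i$, let $X^i$ be a $p$-random subset of it. Suppose that the total variation distance between the laws of $N(X^0)$ and $N(X^1)$ tends to $0$. Then the two pairs can be coupled so that, with probability $1-o(1)$, the sets $X^0$ and $X^1$ are regular and have the same size and the same barcode.
\end{proposition}

\subsection{Proofs of Theorems~\ref{thm:unpaired} and~\ref{thm:barcodes}}

For each lower bound, we construct coupled pairs such that, with probability $1-o(1)$,
\begin{equation}\label{eq:goal}
I(X^0,Z^0)=I(X^1,Z^1),\qquad\dH(X^0,Z^0)\leq1,\qquad\dH(X^1,Z^1)\geq t,
\end{equation}
where $I$ is the invariant in question. On this event, any interval $[\Phi,R\Phi]$ with $R<t$ fails for one of the two pairs. If the failure probability were at most $\alpha$ on every fixed space, then averaging over $Z^0$ and $Z^1$ would give $2\alpha\geq1-o(1)$. Since $\alpha<1/2$, it follows that $R_I\geq t$ for large $n$.

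\paragraph{Proof of Theorem~\ref{thm:unpaired}}
For the lower bound, take
\[
t=\lfloor\log_{1/q}(n/\ln^5n)\rfloor,\qquad m=\lceil q^{-t}\ln n\rceil,\qquad s=mt .
\]
Neither bouquet has outliers or switches of level $t$.
\begin{itemize}
\item The bouquet $Z^1$ has $m$ hairs. Independently for each level, its number of active switches has law $\nu_s$.
\item The bouquet $Z^0$ has no hairs. To build it, first draw an auxiliary vector $g=(g_j)$ with the law of $(g_j(X^1))_j$. Notice that $0\leq g_j\leq s$. Given $g$, draw the number of active switches of level $j$ from $\nu_{s-g_j}$, independently for each $j$.
\end{itemize}
Both are completed to $n$ points with core points. Since $m=O(n/\ln^4n)$, $K=O(mt)$ and $t,h=O(\ln n)$, the number of other points is at most $mt+tK(h+1)=O(n/\ln n)$.

Let $\xi_1,\dots,\xi_{t-1}$ be independent $\Bin(K,q)$ variables, independent of $g$. By~\eqref{eq:shift}, the vector $\big(N_j(X^i)-K(t-1-j)\big)_j$ has the law of
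\[
\big((\xi_j-s)_++g_j\big)_j\ \text{ for }i=1,\qquad\big((\xi_j-s+g_j)_+\big)_j\ \text{ for }i=0 .
\]
These vectors agree on the event in~\eqref{eq:large}, so Proposition~\ref{prop:coupling} applies. The spaces $Z^0$ and $Z^1$ always have the same barcode. By Proposition~\ref{prop:bouquet}, regular subsets of equal size also have the same $D_\infty$. Hence the unpaired diagrams agree with probability $1-o(1)$.

Every point of $Z^0$ is within distance $1$ of any regular subset. On the other hand, $X^1$ misses some hair entirely with probability $1-(1-q^t)^m\geq1-1/n$. The tip of such a hair is at distance at least $t$ from $X^1$. This proves~\eqref{eq:goal}.

The upper bound is the usual union bound over balls, as in~\cite{flood}. Take $\Phi=\eta$ and now let $t=\lceil\log_{1/q}(n/\alpha)\rceil$, which is at most $n$ for large $n$. For each $z\in Z$, fix a set $B_z$ of $t$ points nearest to $z$, including $z$. Suppose that $d(z,X)>t\eta(X)$. The first $t$ vertices of a simple path from $z$ to $X$ in $\VR_{\eta(X)}(Z)$ are closer to $z$ than any point of $X$ is. Hence $B_z\cap X=\emptyset$. The probability that this happens for some $z$ is at most $nq^t\leq\alpha$.
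\qed

\paragraph{Proof of Theorem~\ref{thm:barcodes}}
Take $t=\lceil n/\ln^3n\rceil$ and $s=\lceil\ln n\rceil$. Neither bouquet has hairs.
\begin{itemize}
\item The bouquet $Z^1$ has $s$ outliers and no switches of level $t$. All its switches are active.
\item The bouquet $Z^0$ has $s$ inactive switches of level $t$ and no outliers. To build it, first draw $k\sim\Bin(s,q)$. Given $k$, draw the number of active switches of each level $j<t$ independently from $\nu_k$.
\end{itemize}
Again, we complete both with core points. Now $K=O(\ln n)$, so there are $O(t\ln^2n)=O(n/\ln n)$ other points. Both spaces have $N_j(Z^i)=K(t-1-j)+s$, so their barcodes are equal.

The number of outliers missed by $X^1$ has the law of $k$. Taking the $\xi_j$ as before and independent of $k$, the vector $\big(N_j(X^i)-K(t-1-j)\big)_j$ has the law of
\[
(\xi_j+s-k)_j\ \text{ for }i=1,\qquad\big((\xi_j-k)_++s\big)_j\ \text{ for }i=0 .
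\]
These agree on the event in~\eqref{eq:large}, so Proposition~\ref{prop:coupling} applies. As before, $\dH(X^0,Z^0)\leq1$ when $X^0$ is regular. With probability $1-p^s\to1$, the set $X^1$ misses an outlier, which lies at distance at least $t$ from all other points. This proves~\eqref{eq:goal}.
\qed

\begin{remark}\label{rem:extensions}
The lower bounds of Theorems~\ref{thm:unpaired} and~\ref{thm:barcodes} extend in two ways.
\begin{itemize}
\item They still hold if the Vietoris--Rips barcodes of $X$ and $Z$ in all positive dimensions are added to the invariant, because these are empty for subsets of a tree. Indeed, by the four-point condition, the neighbours of a deepest point are pairwise adjacent at every scale. Deleting that point therefore preserves homology in positive dimensions, and we conclude by induction.
\item If only Euclidean datasets of arbitrary dimension are allowed, the square roots of these lower bounds hold. Subdivide the tree at its marked points, and assign to its edges orthogonal vectors whose squared norms are the edge lengths. Send each point to the sum of the vectors on its path from $o$. This replaces every distance and every interval endpoint by its square root, so~\eqref{eq:goal} holds with $\sqrt t$ in place of $t$.
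\end{itemize}
\end{remark}

\section{Conclusion and future works}\label{sec:future}

For a random subset of any finite metric space, the quality criterion of~\cite{source} agrees with the Hausdorff distance up to a factor that depends only on the sampling rate and the failure probability. We have determined the best such factor up to an additive term that depends only on $p$. The pairing supplied by the block function is needed for this. Forgetting it costs a factor of order $\ln n$, and keeping only the two barcodes costs at least $n/\ln^3n$.

Several questions remain. We have not proved an upper bound for $\Rb$, so we do not know whether Theorem~\ref{thm:barcodes} is tight up to logarithmic factors. Our constructions use tree metrics, or Euclidean spaces of growing dimension, and the corresponding ratios in a fixed Euclidean dimension are open. Finally, we do not know whether the factor $1+4\sqrt{pt}$ in Theorem~\ref{thm:additive}(b) can be replaced by a constant.

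\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:dictionary}}

Put $\rho(a,b)=\dim(\ker_a^+(V)\cap\ker_b^+(U))$. The two summands in the denominator of~\eqref{eq:block} intersect in $\ker_a^-(V)\cap\ker_b^-(U)$. Writing $a^-$ and $b^-$ for left limits, we get
\[
\mathcal{M}(a,b)=\rho(a,b)-\rho(a^-,b)-\rho(a,b^-)+\rho(a^-,b^-).
\]
Thus $\rho(a,b)$ counts the points of $D_O$ in $(0,a]\times(0,b]$.

The space $E_b=V_0\cap\ker_b^+(U)$ consists of the sums of points of $X$ with an even number of terms in each component of $\VR_b(Z)$. So it is spanned by the classes $[x]+[y]$ with $x,y\in X$ and $u^Z(x,y)\leq b$. It lies in $\ker_a^+(V)$ for large $a$. Hence $\dim E_b$ counts the points of $D_O$ with second coordinate at most $b$.

Let $c$ be the number of components of $\VR_b(Z)$, and let $c'$ of them meet $X$. Then $\dim E_b=\#X-c'$. As $\#D_O=\#X-1$, exactly $c'-1$ points of $D_O$ have second coordinate greater than $b$. Since $\B(U)$ has $c-1$ intervals longer than $b$, exactly $c-c'$ of them are unmatched. This is~\cite[Proposition 3.3]{source}, and it gives the formula for $\eta$.

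Next, let $s\geq0$. We have $\sigma(X)\leq s$ if and only if $\rho(b+s,b)=\dim E_b$ for all $b$, that is, $E_b\subseteq\ker^+_{b+s}(V)$ for all $b$. Moreover, $[x]+[y]\in\ker^+_{b+s}(V)$ exactly when $u^X(x,y)\leq b+s$. So the condition is equivalent to $u^X\leq u^Z+s$ on $X\times X$, which gives the formula for $\sigma$.

Finally, $\eta(X)\leq\dH(X,Z)$ because $u^Z\leq d$. Given a path in $\VR_r(Z)$ between two points of $X$, replace each vertex by a nearest point of $X$. This keeps the endpoints and gives steps of length at most $r+2\dH(X,Z)$. Hence $\sigma(X)\leq2\dH(X,Z)$.
\qed

\subsection{Proof of Proposition~\ref{prop:coupling}}

Fix $i\in\{0,1\}$. In each outcome of $Z^i$, set aside $n-n_0$ core points. Write $\#X^i=\beta+\gamma$, where $\beta$ counts the selected points among those set aside. Then $\beta\sim\Bin(n-n_0,p)$ and $\gamma\sim\Bin(n_0,p)$. Since~\eqref{eq:N} does not involve core points, $\beta$ is independent of $(\gamma,N(X^i))$.

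The binomial law is unimodal, so the total variation distance between $\beta$ and $\beta+1$ is $\max_k\PP(\beta=k)=O(n^{-1/2})$. Put $c=\lfloor pn_0\rfloor$ and condition on $(\gamma,N(X^i))$. It follows that the total variation distance between $(\beta+\gamma,N(X^i))$ and $(\beta+c,N(X^i))$ is at most
\[
O(n^{-1/2})\;\EE|\gamma-c|=O\big((\sqrt{n_0}+1)/\sqrt n\big)=o(1).
\]
The law of $(\beta+c,N(X^i))$ is a product whose first factor does not depend on $i$. By hypothesis, these two products are at distance $o(1)$. Hence $(\#X^0,N(X^0))$ and $(\#X^1,N(X^1))$ can be coupled to agree with probability $1-o(1)$. We extend the coupling to the pairs $(X^i,Z^i)$ by using their conditional laws.

There are at most $n$ switches, each with at least $h$ leaves. So $X^i$ fails to be regular with probability at most $q^{n-n_0}+nq^h=o(1)$. The claim now follows from Proposition~\ref{prop:bouquet}.
\qed

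\end{document}
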